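# One Codebook for All Gaussian Posteriors: Failure-Free Quantization near the Bits-Back Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Quant (GQ), due to Xu et al., discretizes a Gaussian VAE by rounding each posterior mean to a random codebook. Its guarantee concerns one scalar posterior at a time, leaves a positive probability of failure, and depends on auxiliary bounds on the posterior. We remove all three restrictions. For every codebook dimension $m$ and bitrate $R$, we show that **a single codebook of size $O(m^{3/2}\log(2m)\,e^R)$** quantizes every factorized Gaussian posterior of KL divergence at most $R$ with root-mean-square error below one posterior standard deviation. Conversely, every such codebook has at least $m^{3/2}e^R/8$ entries once $R\ge\frac m2\log(120m)$. Slightly below this threshold, the optimal size drops to $1+e^R/\sqrt m$, up to powers of $\log m$. For the random codebook itself, we find the optimal constant in the doubly exponential error bound in every dimension.

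## 1 Introduction

A discrete tokenizer can be obtained from a trained Gaussian variational autoencoder (VAE) without learning a codebook. The GQ method of Xu et al. (2025) draws $K$ codewords from the prior and replaces each posterior mean by its nearest codeword. Their main theorem (Theorem 3.1 there) considers a scalar posterior $\mathcal N(\mu,\sigma^2)$ with bits-back rate $R$ and $|\mu\sigma|\le c_1$. For $\log K=R+t$, it gives

$$\Pr\{|\hat z-\mu|\ge\sigma\}\le\exp\Big(-\sqrt{\tfrac{2}{\pi e}}\;e^{t-c_1}\Big).\tag{1}$$

This leaves three gaps. First, covering all posteriors of rate at most $R\ge1$ requires $c_1\ge R$, as $\mu=\sigma=\sqrt R$ shows. Second, the best reported models use codebook dimensions from 4 to 16, which (1) does not address. Third, a deployed codebook is fixed and must handle every input, whereas (1) fixes the input and averages over codebooks.

In this paper, we ask how many extra nats $t$ make failure impossible. The answer is at most $\frac32\log m+\log\log(2m)+O(1)$, whatever the bitrate. This is nearly optimal at high rates, and independent sampling cannot achieve it.

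We make four contributions:

- (Section 3.1) We remove $c_1$ from (1) and extend the bound to all dimensions, with the optimal constant.
- (Section 3.2) We prove that one codebook of size $O(m^{3/2}\log(2m)\,e^R)$ works for all posteriors of rate at most $R$.
- (Section 3.3) We prove a converse for arbitrary codebooks, which matches this size up to a factor $O(\log 2m)$ at high rates.
- (Section 3.4) We determine the optimal size at low rates up to logarithmic factors. This locates a transition near $\frac12\log m$ nats per dimension.

All proofs are in Appendix A.

## 2 Preliminaries

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and products and quotients of vectors are coordinatewise. The standard Gaussian measure on $\mathbb R^m$ is $\gamma$, with density $\phi$. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Gaussian Posteriors and the Bits-Back Rate

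A *posterior* is a distribution $q=\mathcal N(\mu,\operatorname{diag}(\sigma^2))$ with $\mu\in\mathbb R^m$ and $\sigma\in(0,\infty)^m$. Its bits-back rate is

$$R(q)=D_{KL}(q\,\|\,\gamma)=\sum_{i=1}^mR_i,\qquad R_i=\tfrac12(\mu_i^2+\sigma_i^2-1)-\log\sigma_i\ge0.$$

### 2.2 Quantization Error and Universal Codebooks

Given a finite codebook $\mathcal C\subset\mathbb R^m$, the multi-dimensional GQ rule is

$$\hat z=\arg\min_{c\in\mathcal C}\|(c-\mu)/\sigma\|.$$

We say that $\mathcal C$ **serves** $q$ if $\|(\hat z-\mu)/\sigma\|^2<m$. The threshold $m$ is the mean of the same quantity for an exact sample from $q$. For $m=1$, failing to serve $q$ is the event in (1). Equivalently, $\mathcal C$ serves $q$ when it meets the ellipsoid

$$E(q)=\mu+\sigma W,\qquad W=\{w\in\mathbb R^m:\|w\|^2<m\}.$$

A codebook is **$R$-universal** if it serves every posterior with $R(q)\le R$. We write $K^*(m,R)$ for the smallest size of such a codebook. Finally, set

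$$\kappa_m=\frac{\operatorname{vol}W}{(2\pi e)^{m/2}}=\frac{(m/2e)^{m/2}}{\Gamma(m/2+1)}.$$

Then $\kappa_1=\sqrt{2/(\pi e)}$, and Stirling's formula gives $\sqrt{\pi m}\le\kappa_m^{-1}\le e^{1/6}\sqrt{\pi m}$.

## 3 Universal Codebooks: The Size Needed for a Given Bitrate

### 3.1 The Sharp Error Bound for a Random Codebook

We start with the codebook that GQ uses.

**Theorem 3.1.** *Let $q$ be any posterior on $\mathbb R^m$, and let $\mathcal C$ consist of $K$ independent samples from $\gamma$. When $\log K\ge R(q)+t$,*

$$\Pr\{\|(\hat z-\mu)/\sigma\|^2\ge m\}\le\exp(-\kappa_me^t).$$

*For every $m$ and $t$, the statement becomes false if $\kappa_m$ is replaced by a larger number.*

For $m=1$, this is (1) with $c_1$ replaced by zero and no assumption on $\mu$ or $\sigma$.

### 3.2 Serving All Posteriors with One Codebook

Our main theorem replaces the small failure probability by a guarantee for all inputs at once.

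**Theorem 3.2.** *For all $m\ge1$ and $R\ge0$,*

$$K^*(m,R)\le C\,m^{3/2}\log(2m)\,e^R.$$

*Moreover, $K^*(1,R)\le\sqrt{\pi e/2}\;e^R$.*

Thus $1.05$ extra bits suffice for a scalar codebook. For $m>1$, the difficulty is that the posterior can divide its rate among the coordinates in many ways. The number of essentially different ellipsoids grows with $R$, and a union bound pays for this growth. We avoid the cost by using random periodic subsets of a number-field lattice, following a construction of Wengiel (2026) for boxes. Some dependence between the codewords is necessary.

**Proposition 3.3.** *Fix $m$ and $t$. Draw $K\le e^{R+t}$ codewords independently from any one distribution, which may depend on $R$. The probability that they form an $R$-universal codebook tends to zero as $R\to\infty$.*

### 3.3 A Converse for Arbitrary Codebooks

The converse of Xu et al. applies only to random scalar Gaussian codebooks. The following worst-case bound applies to every codebook, including learned ones.

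**Theorem 3.4.** *If $R\ge\frac m2\log(120m)$, then*

$$K^*(m,R)\ge\tfrac18\,m^{3/2}e^R.$$

*Moreover, $\liminf_{R\to\infty}e^{-R}K^*(m,R)\ge\theta_m/\kappa_m$, where $\theta_m$ is the least density of a covering of $\mathbb R^m$ by equal balls.*

Since $\theta_1=1$, the scalar constant in Theorem 3.2 is optimal. The second statement also shows that replacing $\log(2m)$ by $o(\log m)$ in Theorem 3.2 would improve the order of the classical bound $\theta_m=O(m\log m)$ of Rogers (1957).

### 3.4 Low Bitrates and the Transition

The condition on $R$ in Theorem 3.4 is close to necessary. Below it, a universal codebook can use fewer nats than the bits-back rate.

**Theorem 3.5.** *There are absolute constants $A$ and $C$ such that, for $m\ge3$ and $0\le R\le\frac m2\log\frac{m}{A\log^2m}$,*

$$\max\Big\{1,\frac{e^{R}}{\sqrt{em}}\Big\}\le K^*(m,R)\le1+(\log m)^C\frac{e^R}{\sqrt m}.$$

Together, Theorems 3.2, 3.4 and 3.5 give the optimal codebook bitrate. For $m\ge3$, uniformly in $R$,

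$$\log K^*(m,R)=\begin{cases}R-\frac12\log m+O(\log\log m),&\frac12\log m\le R\le\frac m2\log\frac m{A\log^2m},\\[4pt]R+\frac32\log m+O(\log\log m),&R\ge\frac m2\log(120m).\end{cases}$$

The two lower bounds come from different posteriors. At low rates, the hard posteriors put all their information in one coordinate. At high rates, they have equal variances in all coordinates.

## 4 Related Works

**Discretizing Gaussian Posteriors** Xu et al. (2025) is the closest work and the source of the problem. Scalar codebooks made of prior quantiles, which we use for $m=1$, appear in Yang et al. (2020) and TokenBridge (Wang et al., 2025). Reverse channel coding (Havasi et al., 2019) also selects among about $e^R$ prior samples, but aims to simulate $q$. Theorem 3.1 uses the classical Jensen argument for the Gaussian measure of a shifted symmetric set.

**Distortion Known Only to the Encoder** The decoder does not know $\sigma$, so our problem is related to universal-distortion coding (Mahmood and Wagner, 2021). Harbuzova et al. (2026) show that one codebook for a Gaussian source is within $0.11$ bit per dimension of optimal for all quadratic metrics. They study expected distortion at bounded rate per dimension as the dimension grows. We study the worst case over a KL ball, and in the two regimes above our bounds differ by $O(\log\log m)$ nats for the whole vector.

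**Nets, Dispersion and Coverings** The measure estimate behind Theorem 3.1, combined with the $\varepsilon$-net theorem (Haussler and Welzl, 1987), gives $K^*\le Cm^{3/2}(R+\log2m)e^R$. Theorem 3.2 removes the term $R$. For axis-parallel boxes of volume $\varepsilon$ in the unit cube, Bukh and Chao (2022) found hitting sets of size $O(m^2\log m/\varepsilon)$. Wengiel (2026, Theorem 1.6) improved this to $O(m\log m/\varepsilon)$ using totally real fields, reduction by units, and random cosets. Lemma A.2 follows that scheme and extends it to families of convex shapes. We need the extension because replacing an ellipsoid by an inscribed box loses a factor exponential in $m$. Theorem 3.4 adapts the simplex method of Coxeter, Few and Rogers (1959) to a Gaussian weight and to balls whose radius varies with position.

## 5 Conclusion & Discussion

A bound on the KL divergence alone is enough to quantize all factorized Gaussian posteriors with one codebook, at an overhead bounded independently of the bitrate. We have determined the optimal codebook bitrate up to $O(\log\log m)$ nats, except when $R/m$ lies in a window of width $O(\log\log m)$ around $\frac12\log m$.

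The behavior inside that window remains open, as does the case of full covariance matrices. For $m>1$, our universal codebooks are existence results with unoptimized constants, and Theorem 3.5 is relevant only in large dimension. We have run no experiments and make no claim about image quality.

## Appendix A Proof of Main Results

### A.1 Three Lemmas

For a posterior $q$, let $w$ be uniform on $W$ and define

$$f(w)=\tfrac12\|\mu+\sigma w\|^2,\qquad\bar f=\mathbb Ef(w),$$

$$b=\frac1m\sum_i\sigma_i^2,\qquad V(q)=\sum_i\mu_i^2\sigma_i^2+\sum_i(\sigma_i^2-b)^2.$$

**Lemma A.1.** *There is an absolute constant $c_0\in(0,1)$ such that every posterior satisfies*

$$\operatorname{vol}E(q)=\kappa_m(2\pi)^{m/2}\exp\Big(\bar f-R(q)+\frac{\|\sigma\|^2}{m+2}\Big),\tag{2}$$

$$\Pr\big\{f(w)\le\bar f-c_0\sqrt{V(q)}\big\}\ge c_0.\tag{3}$$

*Proof.* The moments of the uniform distribution on $W$ are

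$$\mathbb Ew_i^2=\frac m{m+2},\qquad\mathbb Ew_i^4=3\,\mathbb Ew_i^2w_j^2=\frac{3m^2}{(m+2)(m+4)}\quad(i\ne j).$$

Hence $\bar f=\frac12(\|\mu\|^2+\frac m{m+2}\|\sigma\|^2)$. Substituting this into $R(q)$ and using $\operatorname{vol}E(q)=\operatorname{vol}W\prod_i\sigma_i$ gives (2).

Up to a constant, $f$ is the sum of $\sum_i\mu_i\sigma_iw_i$, $\frac12\sum_i(\sigma_i^2-b)w_i^2$ and $\frac b2\|w\|^2$. These are uncorrelated by sign and permutation symmetry. Therefore

$$\operatorname{Var}f\ge\frac m{m+2}\sum_i\mu_i^2\sigma_i^2+\frac{m^2}{2(m+2)(m+4)}\sum_i(\sigma_i^2-b)^2\ge\frac{V(q)}{30}.$$

By Bourgain (1991), there is an absolute $C_1$ such that $\|Y\|_{L^2}\le C_1\|Y\|_{L^1}$ for every polynomial $Y$ of degree at most two, under the uniform distribution on any convex body. Take $Y=\bar f-f$. Its mean is zero, so $\mathbb EY_+\ge\|Y\|_{L^2}/(2C_1)$. The Paley–Zygmund inequality for $Y_+$ gives

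$$\Pr\{Y\ge\|Y\|_{L^2}/(4C_1)\}\ge1/(16C_1^2),$$

which proves (3). ∎

For an integer $L\ge1$, an *$L$-template* is a convex set $S$ with $[-1/L,1/L]^m\subset S\subset[-1,1]^m$. A *copy* of $S$ is a set $a+DS$, where $a\in\mathbb R^m$ and $D$ is a positive diagonal matrix. For example, the open axis-parallel boxes are the copies of the 2-template $(-1,1)^m$.

**Lemma A.2.** *Let $\mathcal S$ be a finite nonempty family of $L$-templates, let $\Omega\subset\mathbb R^m$ be a Borel set of finite volume, and let $v>0$. There is a set $P\subset\Omega$ with*

$$|P|\le C\big(m\log(2mL)+\log|\mathcal S|\big)\frac{\operatorname{vol}\Omega}v$$

*that meets every copy of a member of $\mathcal S$ that lies in $\Omega$ and has volume at least $v$.*

*Proof.* We follow the scheme that Wengiel (2026) uses for boxes.

*Step 1: Normalization.* Let $n$ be the power of two with $m<n\le2m$. Take the product of $\Omega$ and of each template with $[-1,1]^{n-m}$, and multiply $v$ by $2^{n-m}$. A solution in $\mathbb R^n$ projects to a solution in $\mathbb R^m$. After rescaling $\Omega$, we may assume $v=(40n^3L)^n$. By convexity, it suffices to meet copies of volume exactly $v$. Put

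$$\lambda=\frac1{10n},\qquad\varepsilon=\frac\lambda L,\qquad Z=[-\varepsilon,\varepsilon]^n,\qquad Q=41n^3L^2.$$

Note that $Z\subset\lambda S$ for every template $S$.

*Step 2: The lattice.* The field $F=\mathbb Q(2\cos\frac\pi{2n})$ is totally real of degree $n$, with ring of integers $\mathbb Z[2\cos\frac\pi{2n}]$ (Washington, 1997, Proposition 2.16). The real embeddings identify this ring with a lattice $\Lambda\subset\mathbb R^n$, with coordinatewise multiplication. A basis consists of $(1,\dots,1)$ and the vectors

$$\Big(2\cos\frac{k(2j-1)\pi}{2n}\Big)_{j=1}^n,\qquad1\le k<n.$$

These vectors are orthogonal, with squared norms at most $2n$ and entries in $[-2,2]$. Hence the covolume $\Delta$ of $\Lambda$ is at most $(2n)^{n/2}$, and $\Lambda+[-n,n]^n=\mathbb R^n$.

For nonzero $\alpha\in\Lambda$, the product $N(\alpha)=\prod_j|\alpha_j|$ is a positive integer, equal to the norm of the ideal $\alpha\Lambda$. The number of nonzero ideals of norm at most $(2n)^{n/2}$ is at most

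$$(2n)^n\zeta_F(2)\le(2n)^n\zeta(2)^n\le(4n)^n,$$

by the Euler product of the Dedekind zeta function. Fix one generator for each principal ideal among them.

*Step 3: Rounding a copy.* Let $X=a+DS$ have volume $v$, and put $d=(\det D)^{1/n}$. Since $(2/L)^n\le\operatorname{vol}S\le2^n$, we have $20n^3L\le d\le20n^3L^2$. Minkowski's theorem gives a nonzero $\alpha\in\Lambda$ with

$$|\alpha_j|\le\sqrt{2n}\,D_j/d\quad\text{for all }j.$$

Thus $N(\alpha)\le(2n)^{n/2}$ and $\alpha[-n,n]^n\subset DZ$. Since $\alpha\Lambda\subset\Lambda$, it follows that

$$\Lambda+DZ=\mathbb R^n.\tag{4}$$

Choose $a'\in\Lambda$ with $a'-a\in DZ$. The ratios $D_j/|\alpha_j|$ are at least one, and their product is at most $d^n\le Q^n$. Let $k_j$ be the largest integer such that $D'_j:=|\alpha_j|(1+\varepsilon)^{k_j}\le D_j$. Then $D_j'\ge(1-\varepsilon)D_j$ and $0\le k_j\le2n\varepsilon^{-1}\log Q<Q^2$. Set

$$X'=a'+(1-2\lambda)D'S.$$

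By convexity, $X'\subset a+D((1-2\lambda)S+2Z)\subset X$.

*Step 4: Each rounded copy contains many residues.* Let $X''=a'+(1-4\lambda)D'S$. Since $DZ\subset2\lambda D'S$, we have $X''+DZ\subset X'$. Also,

$$\operatorname{vol}X''\ge(1-4\lambda)^n(1-\varepsilon)^nv\ge v/2.$$

By (4), $\Lambda$ has a measurable fundamental domain inside the symmetric set $DZ$. Its translates by the points of $X'\cap\Lambda$ cover $X''$. Hence $|X'\cap\Lambda|\ge v/(2\Delta)$.

These points are distinct modulo $Q\Lambda$. Indeed, distinct $x,y\in X\cap\Lambda$ satisfy $N(x-y)\le(2d)^n<Q^n$, while every nonzero element of $Q\Lambda$ has norm at least $Q^n$.

*Step 5: Few sets of residues occur.* Write $\alpha=u\alpha_0$, where $u$ is a unit and $\alpha_0$ is one of the fixed generators. Then $X'=a'+u\alpha_0Y$, where

$$Y=(1-2\lambda)\operatorname{diag}\big(\operatorname{sign}(\alpha_j)(1+\varepsilon)^{k_j}\big)S.$$

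As $u\Lambda=\Lambda$, we have $X'\cap\Lambda=a'+u(\alpha_0Y\cap\Lambda)$. The image of this set in $\Lambda/Q\Lambda$ is therefore determined by $\alpha_0$, $Y$, and the residues of $u$ and $a'$. The number of possible images is at most

$$(4n)^n\cdot|\mathcal S|\,2^nQ^{2n}\cdot Q^{2n}\le M:=|\mathcal S|\,Q^{5n}.$$

*Step 6: Sampling.* Keep each class of $\Lambda/Q\Lambda$ independently with probability $p=\min\{1,2\Delta v^{-1}\log(4M)\}$. By Steps 4 and 5, the kept classes meet all the images with probability at least $3/4$. With probability at least $1/2$, at most $2pQ^n$ classes are kept.

So there is a periodic set $P_0$ of density at most $4\log(4M)/v$ that meets every copy of volume $v$. Every translate of $P_0$ has the same property. By averaging, some translate has at most $4\log(4M)\operatorname{vol}\Omega/v$ points in $\Omega$. ∎

The next lemma combines these sets across concentric balls. It also saves rate on posteriors with large $V(q)$, which we need for Theorem 3.5.

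**Lemma A.3.** *For every $R'\in\mathbb R$ and $g\in[0,m]$, there is a set of at most $Cm^{3/2}\log(2m)\,e^{R'}$ points that serves every posterior with $R(q)\le R'+g$ and $c_0\sqrt{V(q)}\ge g$.*

*Proof.* For such a posterior, (3) implies $\bar f\ge g$. Call $k=\lfloor\bar f-g\rfloor+1\ge1$ its *level*. Lemma A.1 and the formula for $\bar f$ give

$$\Pr\{f(w)\le k\}\ge c_0,\qquad\operatorname{vol}E(q)\ge\kappa_m(2\pi)^{m/2}e^{k-1-R'},\qquad\|\mu\|^2+\|\sigma\|^2\le6(k+m).$$

Fix $k$ and put $h=1/(4\sqrt k)$. Round the entries of $\mu$ and $\sigma$ to multiples of $h/(2\sqrt m)$, obtaining $\tilde\mu$ and $\tilde\sigma$. This changes $\|\mu+\sigma w\|$ by at most $h$ on $W$. At most $(C(k+m))^{3m}$ rounded pairs occur. Each pair determines a convex set

$$S=\{w\in W:\|\tilde\mu+\tilde\sigma w\|\le\sqrt{2k}+h\}.$$

This set contains $\{w\in W:f(w)\le k\}$, so $\operatorname{vol}S\ge c_0\operatorname{vol}W$. Since $(\sqrt{2k}+2h)^2\le2k+2$, the set $\mu+\sigma S$ lies in both $E(q)$ and $\Omega_k=\{z:\|z\|^2\le2k+2\}$. Its volume is at least

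$$v_k=c_0\kappa_m(2\pi)^{m/2}e^{k-1-R'}.$$

The volume of a convex body is at most its inradius times its surface area. The surface area of $S$ is at most that of $W$, which is $\sqrt m\operatorname{vol}W$. Hence $S$ contains an open ball of radius $c_0/\sqrt m$, say with center $w_0$. It follows that $(S-w_0)/(2\sqrt m)$ is an $L$-template for $L=\lceil4m^{3/2}/c_0\rceil$, and $\mu+\sigma S$ is a copy of it.

By Lemma A.2, all our posteriors of level $k$ are served by a set of size at most

$$Cm\log(k+m)\frac{\operatorname{vol}\Omega_k}{v_k}\le\frac{Cm\,e^{R'}}{\kappa_m}\cdot\log(k+m)\frac{(k+1)^{m/2}e^{-k}}{\Gamma(m/2+1)}.$$

Take the union over $k\ge1$. Let $G$ have the Gamma distribution with shape $m/2+1$. Comparing each term with an integral over $[k+1,k+2]$ gives

$$\sum_{k\ge1}\log(k+m)\frac{(k+1)^{m/2}e^{-k}}{\Gamma(m/2+1)}\le e^2\,\mathbb E\log(G+m)\le e^2\log(3m/2+1).$$

Since $\kappa_m^{-1}\le C\sqrt m$, the lemma follows. ∎

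### A.2 Random and Universal Codebooks

**Theorem 3.1 (restated).** *For $\log K\ge R(q)+t$, the Gaussian codebook fails to serve $q$ with probability at most $\exp(-\kappa_me^t)$, and $\kappa_m$ is optimal.*

*Proof.* Jensen's inequality and (2) give

$$\gamma(E(q))=(2\pi)^{-m/2}\operatorname{vol}E(q)\;\mathbb Ee^{-f(w)}\ge\kappa_me^{-R(q)}.\tag{5}$$

The failure probability is $(1-\gamma(E(q)))^K\le\exp(-\kappa_me^t)$.

For optimality, take $\mu=0$, let $\sigma_1=\dots=\sigma_m\to0$, and put $K=\lceil e^{R(q)+t}\rceil$. Then $R(q)\to\infty$ and $f\to0$ uniformly on $W$. By (2), $e^{R(q)}\gamma(E(q))\to\kappa_m$, so the failure probability tends to $\exp(-\kappa_me^t)$. ∎

**Theorem 3.2 (restated).** *$K^*(m,R)\le Cm^{3/2}\log(2m)e^R$ and $K^*(1,R)\le e^R/\kappa_1$.*

*Proof.* The first bound is Lemma A.3 with $g=0$ and $R'=R$.

For $m=1$, take $K=\lfloor e^R/\kappa_1\rfloor$ and use the Gaussian quantiles of orders $j/(K+1)$, $1\le j\le K$. An interval containing none of them has measure at most $1/(K+1)<\kappa_1e^{-R}$. By (5), it cannot be $E(q)$ with $R(q)\le R$. ∎

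**Proposition 3.3 (restated).** *For fixed $m$ and $t$, an i.i.d. codebook of size $K\le e^{R+t}$ is $R$-universal with probability $o(1)$.*

*Proof.* Let $R\ge m/2$ and $s=e^{1/2-R/m}$. Every posterior $\mathcal N(\mu,s^2I)$ with $\mu\in[-1,1]^m$ has rate at most $R$. Taking $\mu$ on a grid of spacing $2s\sqrt m$ gives $M\ge(em)^{-m/2}e^R$ disjoint balls $E(q)$. At least half of them have probability at most $2/M$ under the sampling distribution.

Let $Y$ count the balls of this kind that contain no codeword. The indicators of being empty are pairwise negatively correlated, because $(1-p-p')^K\le(1-p)^K(1-p')^K$. Chebyshev's inequality gives

$$\Pr\{Y=0\}\le\frac1{\mathbb EY}\le\frac2M\Big(1-\frac2M\Big)^{-K}.$$

This tends to zero, since $M\to\infty$ and $K/M$ is bounded. ∎

### A.3 The Converse

**Theorem 3.4 (restated).** *$K^*(m,R)\ge m^{3/2}e^R/8$ for $R\ge\frac m2\log(120m)$, and $\liminf_{R\to\infty}e^{-R}K^*(m,R)\ge\theta_m/\kappa_m$.*

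*Proof.* Let $\mathcal C$ be $R$-universal, with $R\ge\frac m2\log(120m)$. Call a set *empty* if it contains no codeword, and write $|B_r|$ for the volume of a ball of radius $r$.

*Step 1: Empty balls are small.* The open ball with center $x$ and radius $r$ is $E(q)$ for $q=\mathcal N(x,(r^2/m)I)$. If it is empty, then

$$R<R(q)=\tfrac12(\|x\|^2+r^2-m)+\tfrac m2\log(m/r^2).$$

Equivalently,

$$|B_r|^{-1}>\kappa_m^{-1}e^{R-r^2/2}\phi(x).\tag{6}$$

Let $U=\{y:\|y\|^2\le2m\}$, so that $\gamma(U)\ge1/2$ by Markov's inequality. A ball of radius $1/4$ whose closure meets $U$ has $\|x\|\le\sqrt{2m}+1/4$. Hence $R(q)\le m+\frac m2\log(16m)\le R$, and the ball is not empty. The same holds for any larger open ball or open half-space whose closure meets $U$, since it contains such a ball.

In particular, $U$ lies in the interior of the convex hull of $\mathcal C$. Take a Delaunay triangulation of this hull: the vertices are codewords, and the open circumscribed ball of each simplex is empty. Every simplex meeting $U$ has circumradius below $1/4$.

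Fix such a simplex $T$, with vertices $v_0,\dots,v_m$, centroid $\bar v$, circumcenter $x$ and circumradius $r$. Put

$$u_i=v_i-\bar v,\qquad s^2=\frac1{m+1}\sum_i\|u_i\|^2,\qquad a=\|x-\bar v\|.$$

Then $r^2=s^2+a^2<1/16$ and $\|\bar v\|\le\sqrt{2m}+1/2\le2\sqrt m$.

*Step 2: Solid angles.* Let $\omega_i$ be the fraction of a small ball around $v_i$ that lies in $T$. Decomposing $T$ into thin cones with apex $v_i$ gives

$$\omega_i=\frac{\operatorname{vol}T}{|B_1|}\,\mathbb E\|y-v_i\|^{-m},$$

where $y$ is uniform on the facet opposite $v_i$. The barycentric coordinates of $y$ satisfy $\mathbb Et_j=1/m$ and $\mathbb Et_jt_l=(1+\mathbf 1_{j=l})/(m(m+1))$. Using $\sum_ju_j=0$, we obtain

$$\mathbb E\|y-v_i\|^2=s^2/m+(1+2/m)\|u_i\|^2.$$

The average of this over $i$ is $(1+3/m)s^2$. Jensen's inequality, applied over both $y$ and $i$, yields

$$\sum_i\omega_i\ge(m+1)e^{-3/2}\frac{\operatorname{vol}T}{|B_s|}.\tag{7}$$

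*Step 3: Moving from the circumcenter to the centroid.* We have

$$\frac{|B_r|}{|B_s|}=(1-a^2/r^2)^{-m/2}\ge e^{8ma^2},\qquad\phi(x)\ge\phi(\bar v)\,e^{-2\sqrt m\,a-a^2/2}.$$

Since $7ma^2-2\sqrt m\,a\ge-1/7$, inequality (6) gives

$$|B_s|^{-1}\ge\kappa_m^{-1}e^{R-1/7-1/32}\phi(\bar v).\tag{8}$$

*Step 4: The Gaussian mass of $T$.* Put $\beta_i=-\langle\bar v,u_i\rangle/(m+1)$. Then $\sum_i\beta_i=0$ and $\sum_i\beta_i^2\le\|\bar v\|^2s^2/(m+1)\le1/4$.

Let $\xi_0,\dots,\xi_m$ be independent standard exponential variables. The vector $t=\xi/\sum_i\xi_i$ is uniform on the standard simplex and independent of $\sum_i\xi_i$, so $\mathbb E[\xi\mid t]=(m+1)t$. Using $\phi(y)\le\phi(\bar v)e^{-\langle\bar v,y-\bar v\rangle}$ and conditional Jensen, we get

$$\frac{\gamma(T)}{\phi(\bar v)\operatorname{vol}T}\le\mathbb Ee^{(m+1)\sum_it_i\beta_i}\le\mathbb Ee^{\sum_i\xi_i\beta_i}=\prod_i\frac1{1-\beta_i}\le e^{1/4}.\tag{9}$$

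The last step uses $-\log(1-\beta)\le\beta+\beta^2$ for $|\beta|\le1/2$.

*Step 5: Summation.* The solid angles at any one codeword sum to at most one. Summing (7) over the simplices meeting $U$, and applying (8) and (9), gives

$$|\mathcal C|\ge(m+1)\,e^{-3/2-1/7-1/32-1/4}\,\kappa_m^{-1}e^R\,\gamma(U)\ge0.072\sqrt\pi\,m^{3/2}e^R\ge\tfrac18m^{3/2}e^R.$$

*Step 6: The limit $R\to\infty$.* Fix $\eta>0$ and finitely many disjoint closed cubes. For each cube $H$, define $s_H$ by

$$m\log s_H=\tfrac12\big(\max_{x\in H}\|x\|^2-m\big)+\eta-R.$$

For large $R$, every $\mathcal N(x,s_H^2I)$ with $x\in H$ has rate at most $R$. So balls of radius $s_H\sqrt m$ around codewords cover $H$. Repeating this cover periodically covers $\mathbb R^m$. The number of these balls that meet $H$ is therefore at least

$$\frac{\theta_m\operatorname{vol}H}{s_H^m\operatorname{vol}W}=\frac{\theta_m}{\kappa_m}e^{R-\eta}\operatorname{vol}H\,\min_H\phi.$$

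The radii tend to zero, so different cubes eventually use different codewords. We can choose the cubes so that $\sum_H\operatorname{vol}H\min_H\phi$ is arbitrarily close to one. Letting $\eta\to0$ completes the proof. ∎

### A.4 Low Bitrates

**Theorem 3.5 (restated).** *For $m\ge3$ and $0\le R\le\frac m2\log\frac m{A\log^2m}$, we have $\max\{1,e^R/\sqrt{em}\}\le K^*(m,R)\le1+(\log m)^Ce^R/\sqrt m$.*

*Proof.* The lower bound is trivial for $R<1/2$. Otherwise, take $\mu_1\in[-1,1]$ and $\sigma_1=e^{1/2-R}$, with $(\mu_i,\sigma_i)=(0,1)$ for $i>1$. These posteriors have rate at most $R$. Intervals of length $2\sigma_1\sqrt m$ around the first coordinates of the codewords must cover $[-1,1]$. Hence $K^*\ge e^R/\sqrt{em}$.

For the upper bound, the hypothesis forces $m\ge A$, so we may assume that $m$ exceeds any given absolute constant. Put

$$V_0=4c_0^{-2}\log^2m,\qquad u_i=\min\{1,\mu_i^2+\sigma_i^2\}.$$

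We divide the posteriors of rate at most $R$ into three cases and take the union of three codebooks. The absolute constant $\delta\in(0,1)$ is chosen in Case 2.

**Case 1: $V(q)\ge V_0$.** Apply Lemma A.3 with $g=2\log m$ and $R'=R-g$. This uses at most $Cm^{-1/2}\log(2m)\,e^R$ codewords.

**Case 2: $\prod_iu_i\le\delta^m$.** Let $\nu$ be the probability measure on $\mathbb R$ with density $(2\pi|z|^{1/2}(1+|z|))^{-1}$. Put $H_i=(\mu_i-\sigma_i,\mu_i+\sigma_i)$ and $\rho_i=(\mu_i^2+\sigma_i^2)^{1/2}$. On $H_i$ we have $|z|\le\sqrt2\rho_i$, and $\sigma_i=e^{-R_i+(\rho_i^2-1)/2}$. Therefore

$$\nu(H_i)\ge\frac{e^{-R_i+(\rho_i^2-1)/2}}{2^{1/4}\pi\rho_i^{1/2}(1+\sqrt2\rho_i)}\ge c'e^{-R_i}u_i^{-1/4}$$

for an absolute $c'\in(0,1)$. Set $\delta=(c'/e)^4$. Then the box $\prod_iH_i\subset E(q)$ has $\nu^{\otimes m}$-measure at least $e^{m-R}$.

Applying the distribution function of $\nu$ in each coordinate turns it into a box in $(0,1)^m$ of at least that volume. By Lemma A.2, $Cm\log(2m)\,e^{R-m}$ points meet all such boxes. Their preimages form the second codebook.

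**Case 3: $V(q)<V_0$ and $\prod_iu_i>\delta^m$.** We first show that only a few coordinates need to be quantized.

*The mean variance is bounded below.* The definition of $R(q)$ gives

$$\Big(\prod_i\sigma_i^2\Big)^{1/m}\ge e^{-1-2R/m}\ge\frac{A\log^2m}{em}.$$

By the arithmetic–geometric mean inequality,

$$\frac{\delta A\log^2m}{em}\le\frac1m\sum_iu_i\sigma_i^2\le\frac1m\sum_i(\mu_i^2\sigma_i^2+\sigma_i^4)=\frac{V(q)}m+b^2.$$

For a large enough absolute $A$, this implies $b^2\ge8V_0/(\delta m)$. Considering $\sigma_i^2\ge b/2$ and $\sigma_i^2<b/2$ separately, we also have

$$u_i\le\sigma_i^2+\frac{2\mu_i^2\sigma_i^2}b+\frac{4(\sigma_i^2-b)^2}{b^2}.$$

If $b\le1$, averaging gives $\delta<b+4V_0/(mb^2)\le b+\delta/2$. Thus $b>\delta/2$, whether or not $b\le1$.

*Few coordinates are sensitive.* Let $J=\{i:\sigma_i^2<\delta/4\}$ and $s=\lceil16V_0/\delta^2\rceil=O(\log^2m)$. The two sums in $V(q)$ give

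$$|J|\le s,\qquad\sum_{i\notin J}\mu_i^2/\sigma_i^2\le s.$$

Put $\tau=\sqrt{m/(2s)}$. Any vector $z$ satisfying

$$|z_i-\mu_i|\le\tau\sigma_i\quad(i\in J),\qquad\sum_{i\notin J}z_i^2\le\frac{\delta m}{64}\tag{10}$$

lies in $E(q)$, because $\|(z-\mu)/\sigma\|^2\le m/2+2s+m/8<m$.

Let $I=\{i\in J:|\mu_i|>\tau\sigma_i\}$. If $I$ is empty, then $z=0$ satisfies (10), and we include this codeword. Otherwise, put $k=|I|$ and $\ell=\lceil\sum_{i\in I}\mu_i^2\rceil\ge1$.

*Quantizing the coordinates in $I$.* For $i\in I$, take the open interval between $\mu_i$ and $\mu_i-\operatorname{sign}(\mu_i)\tau\sigma_i$. Every point $y$ in the product of these intervals has $\|y\|^2\le\ell$. Since $\sum_{i\in I}R_i\le R$, the product has volume

$$\tau^k\prod_{i\in I}\sigma_i\ge\tau^ke^{(\ell-1-k)/2-R}.$$

Apply Lemma A.2 with $\Omega=[-\sqrt\ell,\sqrt\ell]^k$. It gives a set $P_{k,\ell}\subset\mathbb R^k$, independent of $q$, that meets all such boxes and satisfies

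$$|P_{k,\ell}|\le(C\sqrt\ell/\tau)^ke^{R-\ell/2}.$$

Choose $y\in P_{k,\ell}$ in our box, and index its entries by $I$.

*Sharing codewords between different sets $I$.* Specifying $I$ would cost too much, so we specify only its residues modulo a suitable integer, as in the hashing of Fredman, Komlós and Szemerédi (1984). The product of the positive differences between elements of $J$ is at most $m^{s^2}$. It has at most $s^2\log_2m$ prime divisors, so some prime $p'\le(\log m)^C$ does not divide it.

Put $p=p'\lceil64\ell/\delta\rceil$. The elements of $J$ are distinct modulo $p$, and $p\le\ell B$ for some $B=(\log m)^C$ independent of $q$. Define

$$z_j=\begin{cases}y_i,&j\equiv i\pmod p\text{ for some }i\in I,\\0,&\text{otherwise.}\end{cases}$$

Then $z=y$ on $I$ and $z=0$ on $J\setminus I$, so the first condition in (10) holds. Each $i\in I$ is congruent to at most $m/p$ other indices. Hence $\sum_{j\notin J}z_j^2\le m\ell/p\le\delta m/64$, and $z\in E(q)$.

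*Counting.* The codeword $z$ is determined by $k$, $\ell$, the modulus $p\le\ell B$, an ordered list of $k$ residues, and a point of $P_{k,\ell}$. Using $\sum_{\ell\ge1}\ell^{3k}e^{-\ell/2}\le(Ck)^{3k}$, the number of such codewords is at most

$$\sum_{k=1}^s\sum_{\ell\ge1}(\ell B)^{k+1}|P_{k,\ell}|\le e^R\sum_{k=1}^s\Big(\frac{CB^2s^3}\tau\Big)^k\le(\log m)^C\frac{e^R}{\sqrt m}.$$

The last step holds because $CB^2s^3/\tau\le1/2$ for large $m$. Adding the zero codeword and the codebooks from Cases 1 and 2 proves the upper bound. ∎
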